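# Does Optimal Training Teach Transformers to Connect Separated Knowledge?

Claude

*Autonomous unpublished manuscript*

## Abstract

Yin & Wang (2025) train Transformers on fragments of $M$ vertices and test them on chains of $N$ vertices. They construct a Transformer that solves both problems, and they observe a phase transition in $\lambda=M/N$. Their theorem leaves open which solution the training objective prefers. We answer this question for weight decay in two settings.

The first covers GPT-2-type networks of any depth and width, with all parameters trained and any positive decay. It applies to a class of corpora that includes shuffled sliding windows, provided the loss never ranks a target vertex against absent ones. We prove that every global minimizer gives *identical* embeddings to vertices $M$ steps apart. The model therefore transfers exactly to exponentially many unseen fragments, yet its accuracy on questions about the whole chain is at most $\lambda$.

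The second setting is a rotary attention head trained by gradient flow to retrieve parents. As decay vanishes, its scores become mirror-symmetric, and a distant ancestor receives the score of the parent. With $M'$ noise vertices per fragment and a divisibility condition, composition has a sharp threshold at $N=M+2M'$. The threshold disappears when queries and keys are merged into one parameter.

## 1 Introduction

Suppose one document relates $A$ to $B$ and another relates $B$ to $C$. A reader who combines them must keep $A$ and $C$ apart, although no document ever contrasted the two. The reader must also find the right premise in an argument longer than either document.

Yin & Wang (2025) study this ability with the FTCT task (Fragmented at Training, Chained at Testing). They describe a program with two routines, one that matches vertices against a demonstration and one that retrieves a parent's value. They prove that some Transformer runs this program and is nearly optimal on the training data. Other Transformers fit the same data, however, and the objective has to choose among them. We ask three questions about that choice: 1) What does an optimally trained Transformer know about vertices that never appeared together? 2) Can a sharp threshold in $\lambda$ be derived from training? 3) What causes the threshold?

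For question 1), we prove that the model learns a *coloring*. It reuses one embedding for vertices that the fragments never required it to distinguish. The proof needs no information about the attention or MLP layers, so increasing the model size cannot remove the effect.

For question 2), we solve the minimum-norm problem for a rotary retrieval head through a classical extremal problem for polynomials. The solution prefers recent keys inside the training window and reverses this preference just outside it.

For question 3), we train the same function class on the same data with queries and keys merged. That head composes up to the full period of its positional encoding.

Within the settings defined below, the answers are as follows.

1. Every global minimizer sees only the colors of the vertices. This guarantees recombination and caps accuracy on long chains (Theorem 4.3).
2. The retrieval head has an explicit threshold, and each noise vertex in training adds two steps to it (Theorem 5.4 and Corollary 5.5).
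3. This threshold comes from applying weight decay to separate queries and keys (Proposition 5.7).

## 2 Related Works

**Step-by-step reasoning.** Prystawski et al. (2023) connect the value of intermediate steps to the locality of training data. Y. Huang et al. (2025) prove that gradient descent learns chain-of-thought state tracking, with a horizon governed by attention concentration. X. Huang et al. (2025) and Izzo et al. (2025) give conditions under which sufficiently long training inputs determine behavior on longer ones. The failures we find persist as the training loss approaches its infimum.

**Compositional generalization.** Chang et al. (2025) argue that Transformers generalize by substituting functionally equivalent fragments. Li (2025) derives compositionality from aligned architectures and minimized representations. Mahajan et al. (2025) obtain a linear criterion for extrapolation in additive models. Our criterion is also linear, but the network is unrestricted after its embedding layer.

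**Collapse of representations.** Neural collapse concerns last-layer features of examples with the same label (Papyan et al., 2020; Súkeník et al., 2025). Lazić et al. (2026) show that output embeddings of *unseen* tokens collapse. Le et al. (2026) prove collapse to a supplied graph coloring under a contrastive loss. Our result concerns input embeddings of tokens that are all trained, and the coloring need not appear in the data. Two ingredients have precedents: Kini et al. (2024) combine optimality conditions across overlapping batches, and Kunin et al. (2021) derive balance identities from symmetry and weight decay.

**Implicit bias of attention.** Separate queries and keys induce a nuclear-norm bias (Tarzanagh et al., 2023). Its Fourier analogue appears in Gunasekar et al. (2018). Singh et al. (2026) analyze rotary retrieval under a phase-alignment assumption and leave open which geometry training selects. Vasylenko et al. (2026) find experimentally that weight decay harms extrapolation. We determine what a minimum-norm head does at unseen offsets. The constant in Lemma 5.2 and its extremal polynomial come from the solution of Halász's problem by Lachance, Saff & Varga (1979). We prove all the properties we use.

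## 3 Training on Fragments with Weight Decay

### 3.1 Causal Structure

The vocabulary consists of a set $\mathcal V$ of vertices and a set $\mathcal O$ of other tokens, such as values, noise, context and punctuation. A map $\chi:\mathcal V\to\{1,\dots,M\}$ gives each vertex a color. A *fragment* is a set containing exactly one vertex of each color.

### 3.2 Data Generation

**Step 1. Fragment.** Draw a fragment $F$ from a distribution $\nu$. Write $\nu(v)=\sum_{F\ni v}\nu(F)$, and assume $\nu(v)>0$ for all $v$.

**Step 2. Template.** Independently draw an input and a label written in the symbols $\mathcal O\cup\{1,\dots,M\}$. Their distribution is arbitrary, subject to fitting in the context window.

**Step 3. Substitution.** Replace each color by the vertex of $F$ with that color.

The assumption is thus that all fragments pose the same task up to renaming. We have two examples in mind.

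**Example 1 (shuffled windows).** Take a chain $v_1,\dots,v_N$ with fragments $F_i=\{v_i,\dots,v_{i+M-1}\}$, and color $v_i$ by $i$ modulo $M$. Each document lists its vertices in a uniformly random order. The operations relating their values may be fixed functions of the colors. They may instead be drawn afresh for each document and revealed by its demonstrations. In the latter case the task treats all names alike, and generating the data makes no reference to colors.

**Example 2 (causal order).** Take $M$ color classes of equal size, with $N$ vertices in total. Join every vertex of color $r$ to every vertex of color $r+1$ modulo $M$, with an operation depending on $r$. Train on uniformly random $M$-vertex chains in causal order, and test on a chain through all $N$ vertices.

### 3.3 Training and Testing Loss

The network receives $e_{z_t}+p_t$ at position $t\le T$, where the token embeddings $e$ and position embeddings $p$ are learned. The remainder is any continuous network with parameters $w$, for instance a stack of GPT-2 blocks. Let $L$ be the expected cross-entropy under either of the following conventions.

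- **Value supervision.** The output layer is part of $w$, and the softmax covers the whole vocabulary. Loss is charged on label tokens in $\mathcal O$.
- **Chain supervision.** The output layer is tied to $e$, and loss is charged on all label tokens. The softmax omits vertices absent from the input. Every vertex in the label must occur in the input, as it does in a few-shot document.

For $\kappa,\gamma>0$ and $\theta=(e,p,w)$, the objective is
$$
J(\theta)=L(\theta)+\kappa\sum_{v\in\mathcal V}\nu(v)\|e_v\|^2+\gamma\Big(\sum_{o\in\mathcal O}\|e_o\|^2+\sum_{t\le T}\|p_t\|^2+\|w\|^2\Big).
$$
It is continuous and coercive, so it has minimizers.

When $\nu(v)$ is constant, the choice $\kappa=\gamma/\nu(v)$ gives ordinary weight decay, $J=L+\gamma\|\theta\|^2$. This holds in Example 2. It also holds in Example 1 if $M$ divides $N$ and windows are drawn uniformly with wraparound.

At test time, *final value accuracy* is the probability that the generated text ends with the correct answer. *Whole chain accuracy* is the probability that it gives exactly the required vertices and values.

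## 4 Optimal Transformers See Only a Coloring

### 4.1 Linked Vertices Receive the Same Embedding

Let $\theta_F$ consist of the embeddings of $F$, listed by color, together with all parameters other than vertex embeddings. The first lemma shows that the fragments do not compete with one another.

**Lemma 4.1.** *There is a function $\Phi$, independent of $F$, such that $J(\theta)=\mathbb E_{F\sim\nu}\Phi(\theta_F)$ and $\min J=\min\Phi$.*

A global minimizer is therefore optimal for each fragment separately. The second lemma turns this into a linear equation.

**Lemma 4.2.** *Put $m_\theta=\gamma(\sum_tp_t-\sum_oe_o)$ and $\Gamma=\kappa M+\gamma(|\mathcal O|+T)$. For every $\theta$ and $F$,*
$$
\Big\|\kappa\sum_{v\in F}e_v-m_\theta\Big\|^2\le\Gamma\big(\Phi(\theta_F)-\min\Phi\big).
$$

At an optimum, all training fragments thus have the same sum of embeddings. Call $u$ and $v$ *linked* if there are real numbers $\alpha_F$, indexed by the support of $\nu$, such that
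$$
\mathbf 1_{\{u\}}-\mathbf 1_{\{v\}}=\sum_F\alpha_F\mathbf 1_F .
$$
Call the corpus *connected* if any two vertices of the same color are linked. Example 1 is connected because $F_i$ and $F_{i+1}$ differ by exchanging $v_i$ for $v_{i+M}$. Example 2 is connected because any vertex of a fragment can be exchanged for another of its color.

**Theorem 4.3 (Collapse).** *Let $\kappa,\gamma>0$, and let the network have any depth and width. If $J(\theta)\le\min J+\delta$ and $u,v$ are linked, then*
$$
\|e_u-e_v\|^2\le\frac{\Gamma\delta}{\kappa^2}\sum_F\frac{\alpha_F^2}{\nu(F)} .
$$
*In particular, on a connected corpus, every global minimizer satisfies $e_u=e_v$ whenever $\chi(u)=\chi(v)$.*

In Example 1, the vertices $v_i$ and $v_{i+2M}$ collapse even though no vertex ever appears with both of them. The collapse is compatible with a good fit, since the training loss of the minimizers tends to $\inf L$ as $\kappa,\gamma\to0$.

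The bound also covers perturbations. If $|J'-J|\le\eta J$ with $\eta<1$, a minimizer of $J'$ satisfies the hypothesis with $\delta=2\eta\min J/(1-\eta)$. This includes training on a finite sample whose document frequencies are within a factor $1\pm\eta$ of their probabilities.

### 4.2 Collapse Guarantees Recombination and Prevents Chaining

In both corollaries, $\theta$ is any global minimizer on a connected corpus.

**Corollary 4.4.** *Replacing occurrences of vertices by others of the same color leaves every hidden state unchanged. The expected loss on any fragment, seen or unseen, equals the training loss.*

In Example 1 with $M\mid N$, training on $N-M+1$ windows therefore gives exact transfer to all $(N/M)^M$ fragments. A chain longer than $M$, however, must repeat a color.

**Corollary 4.5.** *Fix a prompt that displays a chain of $N$ vertices.*

1. *Vary only the goal vertex in the last question. Draw it uniformly from a set $S$ of displayed vertices with distinct correct answers. Then final value accuracy is at most $|\chi(S)|/|S|$, however long the generated reasoning is. When $S$ is the whole chain, it is at most $\lambda=M/N$.*
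2. *In Examples 1 and 2 under chain supervision, whole chain accuracy is at most $\lfloor N/M\rfloor^{-(N-1)}$. This holds for sampling at any temperature, and for greedy decoding with uniform tie-breaking.*

The first bound does not rely on unfamiliar lengths. Two vertices of the same color already limit accuracy to $1/2$ in a short prompt.

## 5 Parent Retrieving Has a Sharp Threshold

The other routine of Yin & Wang's program retrieves the most recent knowledge vertex, which it can do without distinguishing names. We now isolate this routine. Fragments appear in causal order, and the graph and its operations are arbitrary.

### 5.1 A Rotary Retrieval Head

Treat each vertex–value pair as one position. The *offset* of a key is the number of positions strictly between it and the query. We grant the head a mask that removes noise and a readout that applies the correct operation. Its task is to select the parent among earlier knowledge vertices.

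For a finite set $\Omega$ of rotary frequencies, the score at offset $d$ is
$$
f(d)=\sum_{\omega\in\Omega}\operatorname{Re}\big(c_\omega e^{i\omega d}\big),\qquad c_\omega=q_\omega k_\omega,\qquad q_\omega,k_\omega\in\mathbb C .
$$
This is rotary attention with one learned query and one learned key, with conjugation and a fixed rotation absorbed into $q$. Call $C=\sum_\omega|c_\omega|$ its *cost*. We train by gradient flow on
$$
L_{\rm ret}+\tfrac\gamma2\big(\|q\|^2+\|k\|^2\big),\qquad L_{\rm ret}=\mathbb E\big[-\log(\text{softmax weight of the parent})\big].\tag{1}
$$
The *retrieval accuracy* on a chain is the product of its parents' softmax weights.

A *training pair* $(a,b)$ consists of the offsets of the parent and of another key at some training query. A corpus has *shape* $(g,D)$, where $1\le g\le D$, if its training pairs are exactly those with $0\le a<g$ and $a<b\le D$. Two versions of FTCT have such a shape.

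- **Noisy fragments.** One sequence has $M\ge3$ knowledge vertices and $M'$ noise vertices, and all interleavings are possible. Then $g=M'+1$ and $D=M+M'-2$.
- **Few-shot fragments.** A sequence of $M\ge2$ vertices follows $K_{\rm tr}\ge1$ demonstrations, without noise. Then $g=1$ and $D=(K_{\rm tr}+1)M-2$.

The *margin* $\mu$ is the minimum of $f(a)-f(b)$ over training pairs. Let $C_\Omega$ be the least cost of a score with margin at least one.

**Lemma 5.1.** *For every $\gamma>0$, gradient flow on (1) converges to a global minimizer from almost every initialization. If $C_\Omega<\infty$, global minimizers satisfy $\mu\to\infty$ and $C/\mu\to C_\Omega$ as $\gamma\to0$.*

### 5.2 The Cheapest Head Is Its Own Mirror Image

For $n\ge1$, define
$$
C_n=\cos^{n+1}\frac{\pi}{2(n+1)} .
$$

**Lemma 5.2.** *There are weights $\sigma_1,\dots,\sigma_n$ with sum one and*
$$0<\sigma_j\le(n+1-j)\tan^2\frac{\pi}{2(n+1)}$$
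*such that the following holds. For every $g\ge1$ and every score $f$ of cost $C$, with any frequencies,*
$$
E:=C-C_n\sum_{j=1}^n\sigma_j\big(f(0)-f(jg)\big)\ge0 ,
$$
*and for every integer $d$,*
$$
\big|f(d)-f((n+1)g-d)\big|\le(n+1)\sqrt{8CE}.
$$

**Lemma 5.3.** *For all $n,g\ge1$, some score with at most $ng$ frequencies has cost $gC_n$ and satisfies $f(0)-f(d)=\min(d,g)$ for $0\le d\le ng$.*

Lemma 5.3 attains the lower bound in Lemma 5.2, and any score that nearly attains it is nearly symmetric. Call $\Omega$ *$\varepsilon$-dense* if every angle is within $\varepsilon$ of $\Omega\cup(-\Omega)$ modulo $2\pi$. Combining the three lemmas gives the following theorem.

**Theorem 5.4 (Mirror law).** *Let the corpus have shape $(g,D)$ with $g\mid D$, and put $h=D+g$. Let $\Omega$ be $\varepsilon$-dense with $\varepsilon\le(4h)^{-4}$. Then global minimizers of (1) satisfy $\mu\to\infty$ and*
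$$
\limsup_{\gamma\to0}\ \sup_{d\in\mathbb Z}\frac{|f(d)-f(h-d)|}{\mu}\le4h^2\sqrt\varepsilon\le\frac14 .
$$

Training makes the score fall between offsets $0$ and $g$. The theorem forces it to climb back between offsets $D$ and $h$.

**Corollary 5.5.** *Let $\Omega$ be as in Theorem 5.4, and let $\gamma\to0$. For noisy fragments with $M'\ge1$ and $(M'+1)\mid(M-3)$, put*
$$N^*=M+2M'.$$

1. *On a clean chain with $N\le N^*$, retrieval accuracy tends to one.*
2. *At every vertex after the first $N^*$ of a clean chain, a wrong ancestor has the parent's score up to an error of $(4h^2\sqrt\varepsilon+o(1))\mu$.*
3. *Insert one noise vertex before the last vertex. Retrieval accuracy then tends to one if $N\le N^*-2$, and to zero if $N\ge N^*$.*

*For few-shot fragments tested on clean chains with $K_{\rm te}$ demonstrations, accuracy tends to one if*
$$\lambda\ge\frac{K_{\rm te}+1}{K_{\rm tr}+1}.$$
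*Otherwise the near-tie in item 2 occurs at the last vertex.*

The last formula gives a threshold in $\lambda$ that rises with the number of test demonstrations. Yin & Wang observe both a threshold and a decline with additional demonstrations. For noisy fragments with $M'=M-4$, the critical ratio is $M/(3M-8)$, which tends to $1/3$.

The failure occurs at almost the same length without the divisibility condition.

**Proposition 5.6.** *Take noisy fragments with any $M\ge3$ and $M'\ge6$, and let $\Omega$ be sufficiently dense in terms of $M$ and $M'$. If $N\ge M+2M'+2$ and $M'$ noise vertices immediately precede the last test vertex, retrieval accuracy tends to zero as $\gamma\to0$.*

### 5.3 The Query–Key Factorization Causes the Threshold

Training analyses often merge queries and keys into one parameter. Here that simplification changes the answer.

**Proposition 5.7.** *Take noisy fragments with $M'\ge1$ and $M+M'\ge5$. Let $\Omega=\{2\pi l/P:0\le l<P\}$ with $P>D$, and minimize $L_{\rm ret}+\gamma\|c\|_2^2$ directly over $c$. As $\gamma\to0$, retrieval accuracy tends to one on every chain with $N\le P$ and at most one noise vertex.*

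For large $P$, the same frequency set satisfies the density hypothesis of Theorem 5.4. On a corpus covered by both results, the two heads share their data and their function class, and both reach vanishing training loss. The merged head works up to length $P$, while the factorized head fails from length $M+2M'$ onward.

## 6 Conclusion

The existence of a composing Transformer does not imply that the training objective prefers it. In our two settings, weight decay selects a cheaper solution that we can identify. Vertex embeddings reduce to a coloring, and recency scores acquire a mirror image. The coloring also guarantees exact generalization to unseen fragments.

We have not derived the value $0.3$ measured by Yin & Wang, and neither theorem covers their full protocol. Theorem 4.3 concerns global and nearly global minimizers. It does not cover predicting vertex names over the whole vocabulary, or windows of an acyclic chain listed only in causal order. Theorem 5.4 concerns one head with masked noise, dense frequencies and vanishing decay. Extending the mirror law to a deep network remains open.

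## A Proofs for Section 4

### A.1 Proof of Lemma 4.1

Fix a template and substitute $F$. The input vectors are determined by $\theta_F$. Under value supervision, the targets and the output layer do not depend on $F$. Under chain supervision, the softmax involves only $\mathcal O$ and vertices of $F$, and each target vertex is specified by its color.

In both cases, the loss averaged over templates is a function $\ell(\theta_F)$ with $\ell$ independent of $F$. Define
$$
\Phi(\theta_F)=\ell(\theta_F)+\kappa\sum_{v\in F}\|e_v\|^2+\gamma\Big(\sum_o\|e_o\|^2+\sum_t\|p_t\|^2+\|w\|^2\Big).
$$
Since $\mathbb E_F\sum_{v\in F}\|e_v\|^2=\sum_v\nu(v)\|e_v\|^2$, we have $J=\mathbb E_F\Phi(\theta_F)$.

The function $\Phi$ is continuous and coercive, so it has a minimizer, and $J\ge\min\Phi$. Take such a minimizer and give its $r$-th embedding to every vertex of color $r$. Every $\theta_F$ then equals that minimizer, so $J=\min\Phi$. ∎

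### A.2 Proof of Lemma 4.2

Add a vector $x$ to every token embedding in $\theta_F$, and subtract $x$ from every position embedding. The input vectors do not change. Untied logits do not change either, while tied logits at a given position all change by the same amount. Hence $\ell$ is unchanged, and $\Phi$ changes by exactly
$$
2\langle x,b_F\rangle+\Gamma\|x\|^2,\qquad b_F:=\kappa\sum_{v\in F}e_v-m_\theta .
$$
Choosing $x=-b_F/\Gamma$ gives $\min\Phi\le\Phi(\theta_F)-\|b_F\|^2/\Gamma$. ∎

### A.3 Proof of Theorem 4.3

The two lemmas give $\sum_F\nu(F)\|b_F\|^2\le\Gamma\delta$. Summing the coordinates of the linking identity gives $M\sum_F\alpha_F=0$. The vector $m_\theta$ therefore cancels in
$$\sum_F\alpha_Fb_F=\kappa(e_u-e_v).$$
Cauchy–Schwarz with weights $\nu(F)$ gives the bound. ∎

### A.4 Proofs of Corollaries 4.4 and 4.5

Substitution within a color preserves the input vectors, and hence the hidden states. Moreover, $\theta_F$ is the same for every fragment, so $\ell(\theta_F)=L(\theta)$. This proves Corollary 4.4.

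Two displayed goals of the same color give the same input vectors and the same softmax mask. They therefore give the same distribution over continuations. Correct answers are distinct, so the success probabilities within one color sum to at most one. Averaging over $S$ proves item 1 of Corollary 4.5.

For item 2, each color has at least $\lfloor N/M\rfloor$ vertices in the prompt, and their tied logits are equal at every step. Condition on the history and on the event that the next token is a vertex. Any specified vertex then has probability at most $1/\lfloor N/M\rfloor$. The model must emit $N-1$ specified vertices in order, which gives the bound. ∎

## B Proof of Lemma 5.1

**Convergence.** The minimum of $(|q|^2+|k|^2)/2$ subject to $qk=c$ is $|c|$. Thus (1) has the same minimum as the convex function $L_{\rm ret}(c)+\gamma\|c\|_1$.

Write $dL_{\rm ret}=\operatorname{Re}\sum_\omega\overline{G_\omega}\,dc_\omega$. At a critical point of (1),
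$$G_\omega\overline{k_\omega}=-\gamma q_\omega,\qquad G_\omega\overline{q_\omega}=-\gamma k_\omega .$$
If $(q_\omega,k_\omega)\ne0$, these equations give $|q_\omega|=|k_\omega|$ and $G_\omega=-\gamma c_\omega/|c_\omega|$. If every zero block also has $|G_\omega|\le\gamma$, the convex optimality conditions hold and the point is a global minimizer.

Otherwise some zero block has $|G_\omega|>\gamma$. Setting $(q_\omega,k_\omega)=(t,-tG_\omega/|G_\omega|)$ changes (1) by $(\gamma-|G_\omega|)t^2+O(t^4)$. The Hessian then has a negative eigenvalue.

We use two standard facts. By Łojasiewicz's theorem, a bounded gradient trajectory of an analytic function converges to a critical point. For a smooth map with everywhere invertible derivative, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set (Lee et al., 2019). Objective (1) is analytic and coercive. Applying the second fact to the time-one map of its flow proves the first claim.

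**Vanishing decay.** We follow the comparison argument of Rosset et al. (2003). There are finitely many configurations of key offsets. If $\rho>0$ is their least probability, then
$$\rho\log(1+e^{-\mu})\le L_{\rm ret}\le De^{-\mu}.$$
Put $R=\log(1/\gamma)$. Comparison with $R$ times a cheapest score of margin one gives
$$L_{\rm ret}+\gamma C\le\gamma(D+RC_\Omega).$$
Hence $C\le D+RC_\Omega$ and $\mu\ge R-O(\log R)$. Since also $C\ge\mu C_\Omega$, the second claim follows. ∎

## C Proof of Lemma 5.2

### C.1 The Extremal Polynomial

Put $H=n+1$, $\alpha=\pi/(2H)$, $s=\cos\alpha$ and $\tau=\tan^2\alpha$, so that $C_n=s^H$. Let $T_H$ and $U_n$ be the Chebyshev polynomials of the first and second kind. With $x=s\cos(\phi/2)$, define
$$
A(\phi)=T_H(x),\qquad B(\phi)=s\sin(\phi/2)\,U_n(x)=-\tfrac2HA'(\phi).
$$
The identity $T_H^2+(1-x^2)U_n^2=1$ and the inequality $\sin^2(\phi/2)\le1-x^2$ give
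$$
A^2+B^2/s^2\le1.\tag{2}
$$

Expand $A(\phi)=\sum_{j=0}^Ht_je^{i(j-H/2)\phi}$. To determine the signs of the coefficients, consider
$$
X=\begin{pmatrix}\cos\alpha&-\sin\alpha\\ \sin\alpha&\cos\alpha\end{pmatrix}\begin{pmatrix}e^{i\phi/2}&0\\0&e^{-i\phi/2}\end{pmatrix}.
$$
This matrix has determinant one and trace $2x$, so $\operatorname{tr}X^H=2A$.

Expand the trace over sign sequences on a labeled cycle of length $H$. A sequence with $j$ plus signs and $2r$ sign changes contributes $s^H(-\tau)^re^{i(j-H/2)\phi}$. Thus $2t_0=s^H$. For $0<j<H$, count sequences by choosing the start of a marked plus run and the lengths of all runs. Each sequence is counted $r$ times, so
$$
2t_j=s^H\sum_{r\ge1}(-\tau)^r\frac Hr\binom{j-1}{r-1}\binom{H-j-1}{r-1}.
$$
Since $\tan\alpha\le2/H$, the absolute ratio of consecutive terms is
$$\tau\frac{(j-r)(H-j-r)}{r(r+1)}\le\frac{\tau H^2}8\le\frac12 .$$
The sum alternates with decreasing terms, so $-H\tau s^H\le2t_j<0$.

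Using $B=-2A'/H$, we obtain
$$
e^{iH\phi/2}(A-iB)=\sum_{j=0}^H2\Big(1-\frac jH\Big)t_je^{ij\phi}=C_n\Big(1-\sum_{j=1}^n\sigma_je^{ij\phi}\Big),\tag{3}
$$
where $\sigma_j=-2(1-j/H)t_j/s^H$ lies in $(0,(H-j)\tau]$. Finally, $A(0)=\cos(H\alpha)=0$ and $B(0)=0$, so $\sum_j\sigma_j=1$.

### C.2 The Mirror Inequality

Put $h=Hg$ and write $c_\omega e^{ih\omega/2}=|c_\omega|e^{i\psi_\omega}$. Applying (3) at $\phi=g\omega$ gives
$$
E=\sum_\omega|c_\omega|\big(1-A(g\omega)\cos\psi_\omega-B(g\omega)\sin\psi_\omega\big).
$$
By (2), Cauchy–Schwarz and $\sin\alpha\ge1/H$,
$$
A\cos\psi+B\sin\psi\le\sqrt{1-\sin^2\alpha\,\sin^2\psi}\le1-\frac{\sin^2\psi}{2H^2}.
$$
Therefore $2H^2E\ge\sum_\omega|c_\omega|\sin^2\psi_\omega\ge0$. On the other hand,
$$
f(d)-f(h-d)=-2\sum_\omega|c_\omega|\sin\psi_\omega\,\sin\big(\omega(d-h/2)\big).
$$
By Cauchy–Schwarz, its absolute value is at most $2\sqrt{C\cdot2H^2E}=H\sqrt{8CE}$. ∎

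## D Proof of Lemma 5.3

**The case $g=1$.** Keep the notation of Appendix C. The zeros of $U_n$ are $x_l=\cos(l\pi/H)$ for $1\le l\le n$, and $|x_l|<s$. Choose $\phi_l\in(0,2\pi)$ with $s\cos(\phi_l/2)=x_l$, and put $z_l=e^{i\phi_l}\ne1$. The formula
$$Y(e^{i\phi})=e^{in\phi/2}U_n(s\cos(\phi/2))$$
defines a polynomial of degree $n$ with simple zeros $z_l$ and $Y(0)=s^n$. Set
$$
\beta_l=\frac{Y(0)}{(z_l-1)z_lY'(z_l)},\qquad Z(j)=\sum_l\beta_lz_l^j .
$$
For $0\le j<n$, the residues of $z^{j-1}/Y(z)$ sum to zero. Hence
$$
Z(j)-Z(j+1)=-Y(0)\sum_l\frac{z_l^{j-1}}{Y'(z_l)}=\mathbf 1_{\{j=0\}} .
$$
It follows that $Z(0)-Z(j)=1$ for $1\le j\le n$.

Differentiating the definition of $Y$ gives
$$(z_l-1)z_lY'(z_l)=-s\,e^{iH\phi_l/2}\sin^2(\phi_l/2)\,U_n'(x_l).$$
The sign of $U_n'(x_l)$ is $(-1)^{l-1}$, so $\beta_l(-1)^le^{iH\phi_l/2}=|\beta_l|$. Also $A(\phi_l)=(-1)^l$ and $B(\phi_l)=0$. Multiplying (3) at $\phi_l$ by $\beta_l$ and summing yields
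$$\sum_l|\beta_l|=C_n\Big(Z(0)-\sum_j\sigma_jZ(j)\Big)=C_n .$$

**General $g$.** For $0\le p<g$, put $\omega_{lp}=(\phi_l+2\pi p)/g$ and
$$
\xi_{lp}=\Big|\frac1g\sum_{r=0}^{g-1}e^{ir\omega_{lp}}\Big|^2=\frac1g\sum_{|r|<g}\Big(1-\frac{|r|}g\Big)e^{-ir\omega_{lp}} .
$$
Summing over $p$ gives
$$
\sum_p\xi_{lp}e^{i\omega_{lp}d}=\sum_{\substack{|r|<g\\ g\mid d-r}}\Big(1-\frac{|r|}g\Big)z_l^{(d-r)/g}.
$$
The right side is the linear interpolation of $j\mapsto z_l^j$ at $d/g$. At $d=0$ it shows that $\sum_p\xi_{lp}=1$. Consequently
$$f(d)=g\operatorname{Re}\sum_{l,p}\beta_l\xi_{lp}e^{i\omega_{lp}d}$$
has cost $gC_n$ and equals $g$ times the linear interpolation of $\operatorname{Re}Z$ at $d/g$. This gives $f(0)-f(d)=\min(d,g)$ on $[0,ng]$. ∎

## E Proofs of the Thresholds

### E.1 Proof of Theorem 5.4

Put $n=D/g$ and $\eta=2gD\varepsilon$, so that $\eta\le h^2\varepsilon/2<1/2$. The score in Lemma 5.3 has margin one. Round its frequencies to $\Omega\cup(-\Omega)$, and conjugate coefficients to remove the signs. This does not increase the cost, and it changes each score on $[0,D]$ by at most $gD\varepsilon$. Therefore
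$$C_\Omega\le\frac{gC_n}{1-\eta}.\tag{4}$$

For a minimizer, the training pairs $(0,1),\dots,(g-2,g-1),(g-1,jg)$ give
$$f(0)-f(jg)\ge g\mu\qquad\text{whenever }g\le jg\le D.\tag{5}$$
Lemma 5.1 now gives $\limsup C/\mu\le2g$ and $\limsup E/\mu\le2g\eta$. By Lemma 5.2, the limit superior in the theorem is at most
$$(n+1)\sqrt{32g^2\eta}=h\sqrt{32\eta}\le4h^2\sqrt\varepsilon .\qquad∎$$

### E.2 Proof of Corollary 5.5

For small $\gamma$, we have $|f(d)-f(h-d)|\le\mu/3$ for all $d$. Suppose the parent has offset $a<g$ and another key has offset $b$ with $a<b<h-a$. If $b\le D$, then $(a,b)$ is a training pair. If $b>D$, then $(a,h-b)$ is a training pair. In both cases,
$$f(a)-f(b)\ge2\mu/3\to\infty.\tag{6}$$

For noisy fragments, the hypothesis gives $g\mid D$, and $h=N^*-1$. At the $t$-th vertex of a clean chain, $a=0$ and the offsets run up to $t-2$. Thus (6) applies to every rival when $t\le N^*$, while offset $h$ is present when $t>N^*$. This proves items 1 and 2.

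With the inserted noise vertex, the last query has $a=1$ and offsets up to $N-1$. If $N\le N^*-2$, then (6) applies at every query. If $N\ge N^*$, offset $h$ is present and
$$f(h)\ge f(0)-\mu/3\ge f(1)+2\mu/3 .$$
The parent's weight then tends to zero, which proves item 3.

For few-shot fragments, $a=0$ and $h=(K_{\rm tr}+1)M-1$. The largest test offset is $(K_{\rm te}+1)N-2$. It is less than $h$ exactly when $\lambda\ge(K_{\rm te}+1)/(K_{\rm tr}+1)$. ∎

### E.3 Proof of Proposition 5.6

Put $n=\lfloor D/g\rfloor$, $H=n+3\ge4$ and $y=\pi/(2H)$. Since $(n+1)g\ge D$, the argument for (4) gives
$$C_\Omega\le\frac{gC_{n+1}}{1-2gD\varepsilon}.$$

The derivative of $t\log\cos(\pi/2t)$ is $\log\cos u+u\tan u$, where $u=\pi/2t$. This expression is at least $u^2/2$, because it vanishes at $u=0$ and has derivative $u\sec^2u$ in $u$. Integrating over $t\in[H-1,H]$ and using $y^2/2\le1/H$ gives
$$
\frac{C_{n+1}}{C_{n+2}}\le\Big(1+\frac{y^2}2\cdot\frac H{H-1}\Big)^{-1}\le1-\frac{y^2}2 .
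$$
For small $\varepsilon$ and then small $\gamma$, Lemma 5.1 therefore gives
$$C<g\mu\,C_{n+2}(1-0.49y^2).\tag{7}$$

Suppose that $f(0)-f(b)\ge0.855g\mu$ for both $b=(n+1)g$ and $b=(n+2)g$. Apply Lemma 5.2 with $n+2$ in place of $n$. Its last two weights sum to at most $3\tan^2y\le3.36y^2$, since $y\le\pi/8$. Together with (5), this gives
$$C\ge g\mu\,C_{n+2}(1-0.145\cdot3.36y^2),$$
which contradicts (7).

One of these two offsets thus has $f(b)>f(0)-0.855g\mu$. Since $f(g-1)\le f(0)-(g-1)\mu$ and $g\ge7$,
$$f(b)-f(g-1)>(0.145g-1)\mu\ge0.015\mu\to\infty .$$
At the last test vertex, the parent has offset $g-1$ and the other keys fill the offsets from $g$ to $g+N-3$. The assumption on $N$ gives $g+N-3\ge D+2g\ge b$. The key at offset $b$ is therefore present, and the parent's weight tends to zero. ∎

### E.4 Proof of Proposition 5.7

Every real $P$-periodic score is representable. By Parseval's identity, the least $\|c\|_2^2$ representing $f$ is $\|f\|_2^2/P$, where the norm is taken over one period. Define
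$$
f^\circ(d)=\max(g-d,0)-\frac{g(g+1)}{2(D+1)}\quad(0\le d\le D),\qquad f^\circ(d)=0\quad(D<d<P).
$$
This score has margin one and sum zero.

Put $R=\log(1/\gamma)$. Comparison with $Rf^\circ$, as in Appendix B, gives $\|f\|_2/R\le\|f^\circ\|_2+o(1)$ and $\mu/R\ge1-o(1)$. Every limit point $\bar f$ of $f/R$ therefore has margin at least one and norm at most $\|f^\circ\|_2$.

Chaining training pairs gives $\bar f(a)-\bar f(b)\ge f^\circ(a)-f^\circ(b)>0$ for $a<g$ and $a<b\le D$. For $g\le a<b\le D$, we have $f^\circ(a)=f^\circ(b)$. Now use the identity
$$
(D+1)\sum_{d=0}^D\bar f(d)^2=\Big(\sum_{d=0}^D\bar f(d)\Big)^2+\sum_{0\le a<b\le D}\big(\bar f(a)-\bar f(b)\big)^2 .
$$
Each term on the right is at least its counterpart for $f^\circ$. The norm bound forces equality in every term and forces $\bar f$ to vanish on $(D,P)$. Hence $\bar f=f^\circ$.

The hypotheses give $g\ge2$ and $D\ge\max(g,3)$, so $f^\circ(1)>0$. It follows that $f^\circ(a)>f^\circ(b)$ for $a\in\{0,1\}$ and all $a<b<P$. These pairs cover every query on the stated test chains. Since $R\to\infty$, each parent's weight tends to one. ∎
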